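\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp efficiency bounds for weighted likelihood-ratio\\ inferential models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most concentrated valid p-value surface, on average over a design measure, is obtained by dividing the likelihood by a mixture of likelihoods. This surface need not be a possibility contour. A recent proposal restores normalization by replacing the mixture with a weighted maximum of likelihoods and optimizing the weight. We determine the worst-case cost of this restriction. In every model with positive densities whose likelihood ratios have no ties, and for every volume measure and finite design, some nonnegative weight gives a valid, normalized inferential model whose averaged concentration risk is at most $5/3$ times the unrestricted minimum. The constant $5/3$ cannot be reduced. When ties are allowed, the sharp constant is $2$. These bounds hold at every sample size and in every dimension.

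The weights are drawn from a Poisson process before the data are seen, and every realization is valid. Conventional weights can do far worse. In nondegenerate product models satisfying an integrability condition, repeating one weight in each coordinate loses a factor exponential in the dimension, unless its weighted maximum is already proportional to the mixture. A fixed loss can also be unavoidable in ordinary models. For normal means with random, observed variances, under a Gaussian design and a regularity condition on the variance law, the optimal risk ratio lies asymptotically between $4/3$ and $\pi/2$.
\end{abstract}

\noindent\textbf{Keywords:} Inferential models, possibility theory, finite-sample efficiency, penalized likelihood ratio, max-stable processes, confidence sets.

\section{Introduction}

A possibilistic inferential model (IM) reports a contour $\pi_x$ on the parameter space and asks two things of it. \emph{Validity} makes the cuts of the contour confidence regions \citep{MartinLiu2013}. \emph{Normalization} requires some parameter value to be fully plausible, so that no cut is empty and the contour defines a possibility measure. The usual way to obtain both is to calibrate the likelihood ratio $p_\vartheta(x)/\sup_\eta p_\eta(x)$ under each candidate $\vartheta$ \citep{Martin2015}. The same ordering is used in particle physics, partly because it avoids empty intervals \citep{FeldmanCousins1998}.

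Efficiency points to a different denominator. The concentration risk of \citet{Raner2026a} is the expected volume under the contour. If it is averaged over a design measure $w$, the argument of \citet{Pratt1961} shows that the likelihood should be divided by the mixture $m(x)=\int p_\eta(x)\,w(d\eta)$. The resulting surface is valid, but in general it is not normalized. Adding a spike of zero volume repairs this only formally. \citet[Section~7]{Raner2026b} therefore asked which common denominators give normalized contours, and showed under regularity conditions that they are the \emph{weighted envelopes}
\[
 q_b(x)=\sup_\eta b(\eta)p_\eta(x).
\]
These denominators also occur in the partial-prior IMs of \citet{Martin2022}. Raner called the minimization of risk over $b$ \emph{possibilistic projection} and left it open, noting that it does not separate into Neyman--Pearson problems.

Whether the projection is useful depends on how much it loses, and there is reason to expect a large loss. A mixture responds to both the height and the width of the likelihood, whereas an envelope with a smooth weight responds mainly to its height. If the width varies between samples, the two denominators rank observations differently, and the discrepancy accumulates as parameters are added.

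Our main result is that the loss is nevertheless bounded by an absolute constant, which we identify. Write $R_w(\pi^b)$ for the averaged risk of the IM with weight $b\ge0$, and $R_w^\star$ for Pratt's bound. Then
\begin{equation}\label{eq:main}
 \sup\ \frac{\inf_b R_w(\pi^b)}{R_w^\star}=\frac53 ,
\end{equation}
where the supremum is over all volume measures, finite designs, and models with positive densities and no ties (Definition~\ref{def:ties}) for which $0<R_w^\star<\infty$. If ties are allowed, as in discrete models, the supremum is $2$. The factor $2$ also applies when the risk emphasizes high confidence levels, for instance when volume is averaged only over levels above $95\%$. No smoothness, invariance or large-sample approximation is needed.

The upper bounds use the spectral representation of max-stable processes \citep{deHaan1984}. Placing the weight on the points of a Poisson process makes the envelope equal to the mixture times a unit Fr\'echet variable, whatever the width of the likelihood. Concentration risk can be written in terms of misranked pairs of observations, and a positive-definiteness inequality bounds the cost of the pairs that the Fr\'echet noise misranks. The matching lower bound comes from a model built on permutations, in which no weight can avoid these errors.

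We also study models with many independent coordinates. Apart from degenerate cases, a weight repeated in each coordinate is either exactly optimal or exponentially inefficient, so the irregular weights behind \eqref{eq:main} give an exponential improvement. For normal means observed with random precisions, under a Gaussian design, we show that even the best weight asymptotically loses a factor of at least $4/3$.

Section~\ref{sec:background} sets up the projection problem. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:sharp} proves that they are sharp. Section~\ref{sec:products} treats product models and the normal means example, whose proof is in the appendix. Section~\ref{sec:conclusion} lists some remaining questions.

\section{Background}\label{sec:background}

Throughout, $P_\theta$ has a strictly positive, jointly measurable density $p_\theta(x)$ with respect to a $\sigma$-finite measure $\lambda$. The volume measure $\nu$ on $\Theta$ is $\sigma$-finite, and the design $w$ is scaled to have total mass one. Put
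\[
 m(x)=\int p_\eta(x)\,w(d\eta),\qquad M(dx)=m(x)\lambda(dx),\qquad
 \ell_\vartheta(x)=\frac{p_\vartheta(x)}{m(x)}.
\]
For fixed $\vartheta$, the function $\ell_\vartheta(x)$ is the density of $P_\vartheta$ relative to $M$. For almost every fixed $x$, it is a probability density relative to $w$.

\subsection{Concentration risk and the unrestricted benchmark}

A measurable surface $\pi_x(\vartheta)\in[0,1]$ is \emph{valid} if $P_\theta\{\pi_X(\theta)<\alpha\}\le\alpha$ for all $\theta$ and $\alpha$. Its cuts are $C_\alpha(x)=\{\vartheta:\pi_x(\vartheta)\ge\alpha\}$. Its concentration risk and averaged risk are
\[
 R(\theta,\pi)=E_\theta\int\pi_X(\vartheta)\,\nu(d\vartheta),\qquad
 R_w(\pi)=\int R(\theta,\pi)\,w(d\theta).
\]
More generally, let $\kappa\ge0$ be nonincreasing and integrable on $(0,1)$, and put $\varphi(u)=\int_0^u\kappa$. Define
\[
 R^\kappa_w(\pi)=\int_0^1\kappa(\alpha)\int\nu\{C_\alpha(x)\}\,M(dx)\,d\alpha
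 =\iint\varphi\{\pi_x(\vartheta)\}\,M(dx)\,\nu(d\vartheta).
\]
The choice $\kappa\equiv1$ gives $R_w$.

Let $\ell_\vartheta^\downarrow$ be the nonincreasing rearrangement on $(0,1)$ of $\ell_\vartheta$ under $M$, and let $U_\vartheta(v)=\int_v^1\ell_\vartheta^\downarrow$. This function decreases continuously and strictly from $1$ to $0$. If $\pi$ is valid, the set $\{x:\pi_x(\vartheta)\ge\alpha\}$ has $P_\vartheta$-probability at least $1-\alpha$. By the Neyman--Pearson lemma, its $M$-measure is at least $U_\vartheta^{-1}(\alpha)$. Integration over $\alpha$ and $\vartheta$ gives Pratt's bound,
\begin{equation}\label{eq:pratt}
 R_w^\kappa(\pi)\ \ge\ R_w^{\star,\kappa}:=\int\!\!\int_0^1\varphi\{U_\vartheta(v)\}\,dv\,\nu(d\vartheta).
\end{equation}
For $\kappa\equiv1$ the inner integral is $\iint_{v<v'}\ell_\vartheta^\downarrow(v')\,dv\,dv'$, so the bound becomes
\begin{equation}\label{eq:Rstar}
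 R_w^\star=\frac12\iiint\min\{\ell_\vartheta(x),\ell_\vartheta(y)\}\,M(dx)M(dy)\nu(d\vartheta).
\end{equation}

\subsection{Weighted envelopes}

For a positive measurable denominator $q$, write $Z=q/m$. Validification of the score $p_\vartheta/q$ gives the valid surface
\begin{equation}\label{eq:contour}
 \pi^q_x(\vartheta)=P_\vartheta\left\{\frac{p_\vartheta(X)}{q(X)}\le\frac{p_\vartheta(x)}{q(x)}\right\}
 =\int\ell_\vartheta(y)\,1\left\{\frac{Z(y)}{Z(x)}\ge\frac{\ell_\vartheta(y)}{\ell_\vartheta(x)}\right\}M(dy).
\end{equation}

\begin{definition}[Weight]
A \emph{weight} is a function $b:\Theta\to[0,\infty)$, not identically zero, whose envelope $q_b(x)=\sup_\eta b(\eta)p_\eta(x)$ is measurable, and is finite and attained for almost every $x$. We write $\pi^b$ for $\pi^{q_b}$, with $\pi^b_x\equiv1$ on the exceptional null set.
\end{definition}

If the envelope at $x$ is attained at $\hat\vartheta$, then the score $p_{\hat\vartheta}/q_b$ takes its largest possible value $1/b(\hat\vartheta)$ at $x$. Hence $\pi^b_x(\hat\vartheta)=1$, and $\pi^b$ is normalized. The constant weight gives the likelihood-ratio IM. We allow $b$ to vanish, and return to strictly positive weights in Section~\ref{sec:variants}.

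\paragraph{Example.} Consider a natural exponential family with convex parameter space, and suppose that the posterior mean $\bar\theta(x)$ under $w$ exists. Jensen's inequality gives $m(y)/m(x)\ge p_{\bar\theta(x)}(y)/p_{\bar\theta(x)}(x)$. Thus $m$ is itself an envelope, with weight $b(\vartheta)=\inf_y m(y)/p_\vartheta(y)$, and Pratt's surface $\pi^m$ needs no projection. This restates the focal point property of \citet{CortinovisCaron2024}.

\subsection{Excess risk and misranked pairs}

\begin{definition}[Tie-free model]\label{def:ties}
The model is \emph{tie-free} relative to $\nu$ if, for $\lambda\otimes\lambda$-almost every $(x,y)$,
\[
 \nu\{\vartheta:p_\vartheta(x)=t\,p_\vartheta(y)\}=0\qquad\text{for all }t>0 .
\]
\end{definition}

For example, this holds when the likelihood is analytic on a connected open set, $\nu$ is absolutely continuous, and two independent datasets almost surely have nonproportional likelihoods.

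\begin{lemma}\label{lem:excess}
In a tie-free model, every positive measurable $q$ satisfies
\begin{equation}\label{eq:excess}
 R_w(\pi^q)=R_w^\star+\iiint\{\ell_\vartheta(x)-\ell_\vartheta(y)\}^+\,
 1\left\{\frac{Z(x)}{Z(y)}\ge\frac{\ell_\vartheta(x)}{\ell_\vartheta(y)}\right\}M(dx)M(dy)\nu(d\vartheta).
\end{equation}
In particular, $R_w(\pi^m)=R_w^\star$.
\end{lemma}

\begin{proof}
Integrate \eqref{eq:contour} over $x$ and $\vartheta$, and symmetrize in $(x,y)$. By Fubini's theorem, $x$ and $y$ have different scores for almost every $(x,y,\vartheta)$. The symmetrized integrand is then half the value of $\ell_\vartheta$ at the observation with the lower score. This is half the minimum of $\ell_\vartheta(x)$ and $\ell_\vartheta(y)$, plus half their absolute difference if the observation with the larger $\ell_\vartheta$ has the lower score. Now use \eqref{eq:Rstar}.
\end{proof}

We call a pair with $\ell_\vartheta(x)>\ell_\vartheta(y)$ \emph{misranked} if the indicator in \eqref{eq:excess} equals one, that is, if the score of $x$ does not exceed the score of $y$.

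\section{A universal bound for possibilistic projection}\label{sec:upper}

\subsection{Poisson weights}

By Lemma~\ref{lem:excess}, an efficient envelope need not be close to the mixture. It is enough that large values of $Z(x)/Z(y)$ are rare. To arrange this, let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and let $\eta_1,\eta_2,\ldots$ be independent draws from $w$, independent of these times. Define the \emph{Poisson weight} by
\begin{equation}\label{eq:poisson}
 b(\eta)=\max\{1/\Gamma_i:\eta_i=\eta\},\qquad\text{so that}\qquad
 q_b(x)=\sup_{i\ge1}\frac{p_{\eta_i}(x)}{\Gamma_i},
\end{equation}
where $\max\varnothing=0$. We use $\mathbb P$ and $\mathbb E$ for the randomness of the weight. Calibration in \eqref{eq:contour} is carried out with $b$ fixed, so validity does not depend on averaging over this randomness.

\begin{lemma}\label{lem:ratio}
Almost surely, \eqref{eq:poisson} is a weight. If $m(x),m(y)<\infty$ and $t>0$, then
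\begin{equation}\label{eq:ratio}
 \mathbb P\{Z(x)\ge tZ(y)\}\le\frac1{\int\max\{\ell_\eta(x),t\ell_\eta(y)\}\,w(d\eta)}\le\min\{1,1/t\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h>0$ have $H=\int h\,dw<\infty$. By the mapping theorem \citep{Kingman1993}, the points $(\eta_i,\Gamma_i/h(\eta_i))$ form a Poisson process on $\Theta\times(0,\infty)$ with intensity $h(\eta)w(d\eta)\,ds$. Consequently $h(\eta_i)/\Gamma_i$ almost surely has a unique maximizing index $I$, and $\eta_I$ has law $h(\eta)w(d\eta)/H$. Taking $h(\eta)=\ell_\eta(x)$ and applying Fubini's theorem proves the first statement.

Next take $h(\eta)=\max\{\ell_\eta(x),t\ell_\eta(y)\}$. If $Z(x)\ge tZ(y)$, then $\max_i h(\eta_i)/\Gamma_i=Z(x)$. The index attaining $Z(x)$ must therefore be $I$, and $h(\eta_I)=\ell_{\eta_I}(x)$. The last event has probability at most $\int\ell_\eta(x)\,w(d\eta)/H=1/H$. Finally, $H\ge\max\{1,t\}$.
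\end{proof}

\subsection{The efficiency bound}

Suppose that $\ell_\vartheta$ takes the values $\ell_-\le\ell_+$ at a pair of observations. Misranking the pair costs $\ell_+-\ell_-$, and by Lemma~\ref{lem:ratio} this happens with probability at most $\ell_-/\ell_+$. The expected cost is at most $\ell_--\ell_-^2/\ell_+$, while the pair contributes $\ell_-$ to the benchmark. A single pair can thus nearly double its contribution. The next inequality shows that this cannot happen for most pairs at once.

\begin{lemma}\label{lem:kernel}
Let $L$ and $L'$ be independent copies of a positive integrable random variable, with minimum $L_-$ and maximum $L_+$. Then $E(L_-^2/L_+)\ge\frac13E(L_-)$.
\end{lemma}

\begin{proof}
We have $L_-^2/L_+-L_-/3=\sqrt{LL'}\,k(\log L-\log L')$, where $k(u)=e^{-3|u|/2}-\frac13e^{-|u|/2}$. The Fourier transform of $k$ is
\[
 \hat k(\xi)=\frac{3}{9/4+\xi^2}-\frac{1/3}{1/4+\xi^2}
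 =\frac{(8/3)\,\xi^2}{(9/4+\xi^2)(1/4+\xi^2)},
\]
which is nonnegative and integrable. Fourier inversion and Fubini's theorem give
\[
 E\{\sqrt{LL'}\,k(\log L-\log L')\}=\frac1{2\pi}\int\hat k(\xi)\,\bigl|E L^{1/2+i\xi}\bigr|^2d\xi\ge0. \qedhere
\]
\end{proof}

\begin{theorem}[Universal efficiency bound]\label{thm:upper}
Under the assumptions of Section~\ref{sec:background}, let $b$ be the Poisson weight.
\begin{enumerate}
\item[(a)] For every nonincreasing integrable $\kappa\ge0$, we have $\mathbb E R_w^\kappa(\pi^b)\le2R_w^{\star,\kappa}$.
\item[(b)] If the model is tie-free, then $\mathbb E R_w(\pi^b)\le\frac53R_w^\star$.
\end{enumerate}
In particular, each of these bounds is met by some nonrandom weight.
\end{theorem}

\begin{proof}
For (a), fix $\vartheta$ and suppress it. Equations \eqref{eq:contour} and \eqref{eq:ratio} give
\[
 \mathbb E\,\pi_x^b\le\int\min\{\ell(x),\ell(y)\}\,M(dy).
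\]
When $\ell(x)=\ell^\downarrow(v)$, the right side equals $U(v)+v\ell^\downarrow(v)$. The function $\varphi$ is nondecreasing and concave, with supergradient $\kappa$. Jensen's inequality therefore yields
\[
 \mathbb E\int\varphi(\pi^b_x)\,M(dx)\le\int_0^1\varphi\{U(v)+v\ell^\downarrow(v)\}\,dv
 \le\int_0^1\varphi\{U(v)\}\,dv+\int_0^1v\,\kappa\{U(v)\}\ell^\downarrow(v)\,dv .
\]
Since $\int_s^1\kappa\{U(v)\}\ell^\downarrow(v)\,dv=\varphi\{U(s)\}$, Tonelli's theorem shows that the last two integrals are equal. Integration over $\vartheta$ proves (a).

For (b), let $\ell_-$ and $\ell_+$ be the minimum and maximum of $\ell_\vartheta(x)$ and $\ell_\vartheta(y)$. Lemmas~\ref{lem:excess} and~\ref{lem:ratio} give
\[
 \mathbb E R_w(\pi^b)\le R_w^\star+\frac12\iiint\Bigl(\ell_--\frac{\ell_-^2}{\ell_+}\Bigr)M(dx)M(dy)\nu(d\vartheta).
\]
Apply Lemma~\ref{lem:kernel} for each $\vartheta$. By \eqref{eq:Rstar}, the last term is at most $\frac23R_w^\star$.

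The final statement holds because a nonnegative random variable is at most its expectation with positive probability.
\end{proof}

The law of the Poisson weight involves neither $\nu$ nor $\kappa$. The same construction therefore satisfies (a) for every choice of these, and in every parametrization.

\subsection{Positive weights and comparison of risk functions}\label{sec:variants}

If the likelihood is bounded for each $x$, the Poisson envelope is attained at every $x$, because $\Gamma_i\to\infty$. Suppose further that the maximized likelihood is measurable and attained, and that $\nu$ is finite. Then $\max\{b,\epsilon\}$ is a strictly positive weight, and at each $x$ its envelope equals $q_b(x)$ for all small $\epsilon$. By dominated convergence its risk tends to that of $b$. Under these conditions, the bounds of Theorem~\ref{thm:upper} hold for the infimum over the strictly positive weights considered by \citet{Raner2026b}.

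Since the constant does not depend on the design, it also gives a comparison of entire risk functions.

\begin{corollary}\label{cor:uniform}
Suppose the model is tie-free, $\nu$ is finite, and $\{P_\theta\}$ is totally bounded in total variation. For every valid surface $\pi$ and every $\epsilon>0$, there is a random weight $b$, independent of the data and taking finitely many values, such that
\[
 \mathbb E R(\theta,\pi^b)\le\tfrac53R(\theta,\pi)+\epsilon\qquad\text{for all }\theta\in\Theta .
\]
\end{corollary}

\begin{proof}
Every risk function is $\nu(\Theta)$-Lipschitz in total variation. It therefore suffices to obtain the inequality with $\epsilon/2$ on a sufficiently fine net $\theta_1,\ldots,\theta_k$. Let $\mathcal C\subset\mathbb R^k$ be the convex hull, over all weights, of the vectors with entries $R(\theta_i,\pi^b)-\frac53R(\theta_i,\pi)$. Suppose $\mathcal C$ does not meet $(-\infty,\epsilon/2)^k$. A separating hyperplane then gives a design $w$ on the net with $R_w(\pi^b)\ge\frac53R_w(\pi)+\epsilon/2$ for every $b$. This contradicts \eqref{eq:pratt} and Theorem~\ref{thm:upper}(b).
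\end{proof}

\subsection{Literature connections}

The envelope \eqref{eq:poisson} is the spectral representation of \citet{deHaan1984}. Turning an integral into a randomly perturbed maximum is also the basis of Gumbel-max methods for partition functions and sampling \citep{HazanJaakkola2012,Maddison2014}, and of the Poisson functional representation in information theory \citep{LiElGamal2018}. Lemma~\ref{lem:ratio} is a standard calculation with this representation, close to the Poisson matching lemma of \citet{LiAnantharam2021}. The contribution here is its use for possibilistic projection and the determination of the sharp constants.

Regions of Pratt's type have been developed by \citet{BrownCasellaHwang1995} and \citet{YuHoff2018}, among others. The passage from designs to risk functions in Corollary~\ref{cor:uniform} is the Bayes--minimax duality used for confidence sets by \citet{EvansHansenStark2005}.

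\section{Sharpness of the constants}\label{sec:sharp}

The second inequality in \eqref{eq:ratio} suggests where to look for a worst case. Suppose that $x$ and $y$ give uniform posteriors on nested sets of sizes $j<k$. If the largest weight in the bigger set belongs to the smaller set, then $Z(x)/Z(y)=k/j$. When the smaller set is a random subset of the bigger one, this event has probability at least $j/k$ \emph{for every weight}. We construct a model in which such pairs account for almost all of the risk.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For every $c<5/3$, there are a tie-free model and a design such that $R_w(\pi^b)\ge cR_w^\star>0$ for every weight $b$. The model can be chosen with positive continuous densities, a compact sample space, a compact $\Theta\subset\mathbb R$, and Lebesgue volume.
\item[(b)] For every $c<2$, there are a finite model with positive probabilities, a finite volume measure and a design such that $R_w(\pi^b)\ge cR_w(\pi^m)>0$ for every weight $b$.
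\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The model.} Fix an integer $n$ and small numbers $\delta,\epsilon>0$. An observation is $x=(\sigma,j,z)$, where $\sigma$ is a permutation of $\{1,\ldots,n\}$, $1\le j\le n$, and $z\in[0,1]$. Under the reference probability $\lambda$ the three components are independent, $\sigma$ and $z$ are uniform, and $j$ has probability proportional to $j^{-1/2}$. Write $S_j(\sigma)=\{\sigma(1),\ldots,\sigma(j)\}$. Let $g_j\propto j^{\delta-1}$ and $f_s(z)\propto e^{\epsilon sz}$, each scaled to have mean one under $\lambda$.

There are two kinds of parameter values. The first are the integers $i=1,\ldots,n$. The second are pairs $(\tau,s)$, where $\tau$ is a permutation and $s\in[0,1]$. Their densities are
\begin{align*}
 p_i(\sigma,j,z)&=(1-\epsilon)\,\frac nj\,1\{i\in S_j(\sigma)\}+\epsilon g_j,\\
 p_{\tau,s}(\sigma,j,z)&=\bigl[(1-\epsilon)\,n!\,1\{\sigma=\tau\}+\epsilon\bigr]\,g_jf_s(z).
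\end{align*}
Place $\Theta$ in $\mathbb R$ as $n$ isolated points and $n!$ disjoint unit intervals. Let $\nu$ be Lebesgue measure, and let $w$ be uniform on the isolated points. If two observations have different values of $z$, their likelihood ratio is strictly monotone on each interval, so the model is tie-free. Moreover, $m=1-\epsilon+\epsilon g_j$. Hence, uniformly as $\epsilon\to0$,
\begin{equation}\label{eq:limit-model}
 m\to1,\qquad \ell_{\tau,s}(\sigma,j,z)\to n!\,1\{\sigma=\tau\}\,g_j .
\end{equation}

\emph{The envelopes.} Let $b$ be any weight. Its envelope has the form
\begin{equation}\label{eq:env-form}
 q_b(\sigma,j,z)=g_j\max\{\Phi_\sigma(z),\,t_j\beta_j(\sigma)\},\qquad
 t_j=\epsilon+\frac{(1-\epsilon)n}{jg_j},\qquad \beta_j(\sigma)=\max_{i\in S_j(\sigma)}b(i),
\end{equation}
where
\[
 \Phi_\sigma(z)=\max\Bigl\{\epsilon\max_ib(i),\ \sup_{\tau,s}b(\tau,s)\bigl[(1-\epsilon)n!\,1\{\sigma=\tau\}+\epsilon\bigr]f_s(z)\Bigr\}
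\]
does not depend on $j$. Both $f_s$ and $\Phi_\sigma$ vary in $z$ by a factor of at most $e^\epsilon$. Since $jg_j$ is strictly increasing, for small $\epsilon$ we have $t_j\ge e^{2\epsilon}t_k$ whenever $j<k$.

Fix a candidate $(\sigma,s)$, and compare $x=(\sigma,j,z)$ with $y=(\sigma,k,z')$, where $j<k$. For small $\epsilon$ we have $\ell_{\sigma,s}(x)>\ell_{\sigma,s}(y)$. Up to a common constant, the score of $x$ is $f_s(z)/\max\{\Phi_\sigma(z),t_j\beta_j\}$, and similarly for $y$. Let
\[
 I_\sigma=\{k:t_k\beta_k(\sigma)\le\textstyle\inf_z\Phi_\sigma(z)\}.
\]
There are two sources of misranking. First, suppose that $k\notin I_\sigma$ and $\beta_j=\beta_k$. The denominator for $y$ is at most $e^\epsilon t_k\beta_k$, and that for $x$ is at least $e^{2\epsilon}t_k\beta_k$. The pair is then misranked for all $z,z'$. Second, suppose that $j,k\in I_\sigma$. The two scores are then given by the same function of the last coordinate, so the pair is misranked on at least half of the square of values $(z,z')$.

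Let $A_{jk}$ be the event that $S_j(\sigma)$ contains the maximizer of $b$ over $S_k(\sigma)$, taking the smallest label if there are several. On $A_{jk}$ we have $\beta_j=\beta_k$. Given the set $S_k(\sigma)$, a uniform $\sigma$ orders its elements uniformly, so $A_{jk}$ has probability $j/k$.

Now let $\epsilon\to0$ and then $\delta\to0$, with $n$ fixed. By \eqref{eq:Rstar}, \eqref{eq:excess} and \eqref{eq:limit-model}, and with an error that is uniform in $b$,
\begin{equation}\label{eq:ratio-lower}
 \frac{R_w(\pi^b)}{R_w^\star}\ge1+\frac{E_\sigma N(\sigma)}{D_n}-o(1).
\end{equation}
Here $E_\sigma$ is the uniform average over permutations, and
\begin{align*}
 D_n&=\frac12\sum_{j,k}\frac{(jk)^{-1/2}}{\max\{j,k\}},\qquad e_{jk}=(jk)^{-1/2}\Bigl(\frac1j-\frac1k\Bigr),\\
 N(\sigma)&=\sum_{j<k}e_{jk}\Bigl(1_{A_{jk}}1\{k\notin I_\sigma\}+\tfrac12\,1\{j,k\in I_\sigma\}\Bigr).
\end{align*}

\emph{Counting the misranked pairs.} We show that no choice of $I_\sigma$ reduces $N(\sigma)$ appreciably. Fix $K>1$ and put $H=\sum_{k\in I_\sigma}1/k$. For each $k$ we have $\sum_{k/K\le j<k}e_{jk}\le K^{3/2}/k$. For $k\ge2j$ we have $e_{jk}\ge1/(\sqrt2\,jk)$. Also, since $\sum_{j\le k<2j}1/k\le1$,
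\[
 \sum_{j,k\in I_\sigma,\ k\ge2j}\frac1{jk}\ge\frac{H^2}2-H .
\]
These estimates give
\[
 N(\sigma)\ge\sum_{k/K\le j<k}e_{jk}1_{A_{jk}}-K^{3/2}H+\frac{H^2/2-H}{2\sqrt2}
 \ge\sum_{k/K\le j<k}e_{jk}1_{A_{jk}}-C_K,
\]
where $C_K$ depends only on $K$. Since $e_{jk}\,j/k=k^{-2}(j/k)^{-1/2}(1-j/k)$, Riemann sums show that, as $n\to\infty$ and uniformly in $b$,
\[
 E_\sigma N(\sigma)\ge\Bigl\{\int_{1/K}^1u^{-1/2}(1-u)\,du+o(1)\Bigr\}\log n,\qquad D_n=\{2+o(1)\}\log n .
\]
The integral tends to $4/3$ as $K\to\infty$. Choosing $K$, $n$, $\delta$ and $\epsilon$ in this order makes the lower bound in \eqref{eq:ratio-lower} exceed any $c<5/3$. This proves (a).

\emph{Ties.} For (b), take $\delta=0$, delete $z$ and $s$ from the model, and let $\nu$ count the permutations $\tau$. Now $t_j$ is constant. By \eqref{eq:env-form}, the score of $(\sigma,j)$ at the candidate $\sigma$ is nonincreasing in $j$, and the levels $j<k$ are tied on $A_{jk}$. A tied pair is counted in both directions in \eqref{eq:contour}. Thus, as $\epsilon\to0$ and up to a common factor, every $\pi^b$ has risk at least
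\[
 \sum_{j<k}(jk)^{-1/2}\Bigl(\frac1k+\frac1j\cdot\frac jk\Bigr)=\{4+o(1)\}\log n,
\]
whereas $\pi^m$ has risk $\sum_{j\le k}(jk)^{-1/2}/k=\{2+o(1)\}\log n$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:sharp} together prove \eqref{eq:main} and its counterpart with ties.

\section{Models with many parameters}\label{sec:products}

The extremal model is artificial, and its design and volume measures are mutually singular. We now turn to $d$ independent copies of a fixed model, each with its own parameter. The design is $w^{\otimes d}$ and the volume measure is $\nu^{\otimes d}$. Write $R_d$ and $R_d^\star$ for the averaged risk and its benchmark. In terms of a single coordinate, put
\[
 \rho(\vartheta)=\int\sqrt{p_\vartheta m}\,d\lambda,\qquad B=\int\rho(\vartheta)^2\,\nu(d\vartheta).
\]
Bounding the minimum in \eqref{eq:Rstar} by the geometric mean gives $R_d^\star\le B^d/2$.

\subsection{Coordinatewise weights}

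The obvious weights are the products $b^{\otimes d}(\theta)=\prod_ib(\theta_i)$. They include the constant weight and the weights obtained by using the design density as a partial prior.

\begin{proposition}\label{prop:product}
Suppose that $B<\infty$ and that $\vartheta\mapsto P_\vartheta$ is not $\nu$-almost everywhere constant. Let $b$ be a weight for one coordinate whose envelope is not almost everywhere proportional to $m$. Then
\[
 \liminf_{d\to\infty}\bigl\{R_d(\pi^{b^{\otimes d}})/R_d^\star\bigr\}^{1/d}>1 .
\]
\end{proposition}

\begin{proof}
Let $T_\vartheta=p_\vartheta/q_b$ and take $K\subset\Theta$ with $0<\nu(K)<\infty$. Draw $\vartheta$ from $\nu$ conditioned on $K$, draw $X\sim M$ and $Y\sim P_\vartheta$ independently, and set $D=\log\{T_\vartheta(X)/T_\vartheta(Y)\}$. For independent copies $D_i$, the risk is at least $\nu(K)^dP(D_1+\cdots+D_d\ge0)$. Chernoff's theorem states that the $d$th root of this probability tends to $\inf_{s\ge0}Ee^{sD}$, without any moment assumption \citep[Theorem~3.1]{Bahadur1971}. Hence
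\[
 \liminf_dR_d(\pi^{b^{\otimes d}})^{1/d}\ge\inf_{s\ge0}\int_KG(s,\vartheta)\,\nu(d\vartheta),\qquad
 G(s,\vartheta)=\int T_\vartheta^s\,dM\int T_\vartheta^{-s}\,dP_\vartheta .
\]
By the Cauchy--Schwarz inequality, $G(s,\vartheta)\ge\rho(\vartheta)^2$, with equality only if $p_\vartheta^{2s-1}\propto q_b^{2s}/m$.

Fix a set $K_0$ of finite measure on which $P_\vartheta$ is not almost everywhere constant. Equality cannot hold almost everywhere on $K_0$. For $s=1/2$ it would give $q_b\propto m$, and for $s\ne1/2$ it would make $P_\vartheta$ constant. The function $s\mapsto\int_{K_0}G\,d\nu$ is lower semicontinuous by Fatou's lemma. It tends to infinity with $s$, because $T_\vartheta$ is nonconstant for a set of $\vartheta\in K_0$ of positive measure. Its infimum therefore exceeds $\int_{K_0}\rho^2\,d\nu$ by some $\epsilon>0$. For $K\supset K_0$, the displayed infimum is then at least $\int_K\rho^2\,d\nu+\epsilon$. Letting $K\uparrow\Theta$ gives the lower bound $B+\epsilon$, while $R_d^\star\le B^d/2$.
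\end{proof}

By Theorem~\ref{thm:upper}, a single Poisson weight on $\Theta^d$ has a bounded expected risk ratio. Whenever the one-coordinate mixture is not an envelope, it therefore improves exponentially on every fixed coordinatewise weight, under the assumptions of the proposition.

\subsection{Normal means with random precisions}

In the spirit of the two-instrument example of \citet{Cox1958}, suppose that each mean is measured with a randomly chosen precision, which is observed. The data are independent pairs $(Y_i,\sigma_i^2)$ with
\begin{equation}\label{eq:normal}
 Y_i\mid\sigma_i^2\sim N(\theta_i,\sigma_i^2),\qquad i=1,\ldots,d.
\end{equation}
Assume that the $\sigma_i^2$ have a common known density that is continuously differentiable on $\mathbb R$, positive on an open interval with compact closure in $(0,\infty)$, and zero elsewhere. Take Lebesgue volume and the design $N(0,I_d)$.

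\begin{theorem}[Projection cost for normal means]\label{thm:normal}
Under these assumptions,
\[
 \frac43\le\liminf_{d\to\infty}\frac{\inf_bR_d(\pi^b)}{R_d^\star}
 \le\limsup_{d\to\infty}\frac{\inf_bR_d(\pi^b)}{R_d^\star}\le\frac\pi2 ,
\]
where the infimum is over all weights on $\mathbb R^d$.
\end{theorem}

The proof is in Appendix~\ref{app:normal}. It relates the risk ratio to the mean of $\cosh(\Delta/2)$, where $\Delta$ is the difference of $\log(q_b/m)$ between two datasets. For the Poisson weight, $\Delta$ obeys a logistic tail bound in the limit, which gives $\pi/2$. For an arbitrary weight, a differential inequality satisfied by all envelopes forces $|\Delta|$ to dominate a standard exponential variable in the limit, which gives $4/3$.

With a fixed variance, the example of Section~\ref{sec:background} shows that the ratio is exactly $1$ for every $d$. Theorem~\ref{thm:normal} applies however narrow the variance distribution is. Arbitrarily slight variation in precision thus raises the limiting cost from nothing to at least one third. The theorem also shows that the one-coordinate mixture is not an envelope, since otherwise the ratio would be $1$. By Proposition~\ref{prop:product}, every fixed coordinatewise weight is exponentially inefficient in this model.

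\section{Concluding remarks}\label{sec:conclusion}

Inverting penalized likelihood-ratio tests is a familiar way to obtain exact, nested and nonempty confidence regions. The results above give this method a finite-sample efficiency guarantee. With a suitable penalty, its averaged concentration risk is within a factor $5/3$ of that of any valid procedure in tie-free models, and within a factor $2$ otherwise. The guarantee depends on allowing irregular penalties, which are best viewed as construction devices rather than as prior information.

We have determined the worst-case value of the projection problem, but not the minimizing weight in a given model. Poisson weights need not be optimal, as exponential families show, and we make no claim about the cost of computing their envelopes in high dimension. It remains open whether the ratio in Theorem~\ref{thm:normal} converges, and to what value. We also do not know whether the randomization in Corollary~\ref{cor:uniform} can be removed.

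\appendix
\section{Proof for the normal means example}\label{app:normal}

\paragraph{A change of measure.}
Describe one observation by its posterior mean and variance under the design,
\[
 x=(\mu,v),\qquad v=\frac{\sigma^2}{1+\sigma^2},\qquad \mu=(1-v)Y.
\]
Then $v$ has a $C^1$ density $g$, which is positive exactly on an open interval $J$ with closure in $(0,1)$, and
\[
 \ell_\vartheta(x)=v^{-1/2}\exp\Bigl\{\frac{\vartheta^2}2-\frac{(\vartheta-\mu)^2}{2v}\Bigr\}.
\]
For each $\sigma$, the affinity between $N(\vartheta,\sigma^2)$ and $N(0,1+\sigma^2)$ has Gaussian decay in $\vartheta$, uniformly on compact sets of variances. Thus $B<\infty$, and
\[
 Q(d\vartheta,dx,dx')=B^{-1}\sqrt{\ell_\vartheta(x)\ell_\vartheta(x')}\,d\vartheta\,M(dx)M(dx')
\]
is a probability measure, symmetric in $x$ and $x'$. Given $(v,v')$, the vector $(\vartheta,\mu,\mu')$ is nondegenerate Gaussian. The marginal density $\varrho(x,x')$ equals $g(v)g(v')$ times a Gaussian function of $(\mu,\mu')$ whose coefficients are smooth on $\bar J^2$.

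From now on, $x$, $x'$ and $\vartheta$ have $d$ coordinates, and $E$ denotes expectation under independent copies of $Q$. Put
\[
 S=\log\frac{\ell_\vartheta(x)}{\ell_\vartheta(x')}=\sum_{i=1}^dS_i,\qquad
 F=\log\frac{q_b}m,\qquad \Delta=F(x)-F(x').
\]
Almost surely $S$ is a nonconstant polynomial in $\vartheta$, so the model is tie-free. Equations \eqref{eq:Rstar} and \eqref{eq:contour} become
\begin{equation}\label{eq:tilted}
 R_d^\star=B^dE\bigl[e^{-S/2}1\{S\ge0\}\bigr],\qquad
 R_d(\pi^b)=B^dE\bigl[e^{-S/2}1\{S\ge\Delta\}\bigr].
\end{equation}

\paragraph{Local limits.}
Given $(x,x')$, we can write
\[
 S_i=A(x_i,x_i')+a_i(N_i^2-1)+c_iN_i
\]
with independent standard normal $N_i$. The coefficients are functions of $(x_i,x_i')$ with moments of all orders, and $|a_i|$ is at least a constant times $|v_i-v_i'|$. The function $A$ is antisymmetric, and it is quadratic in $(\mu,\mu')$ with coefficients smooth on $\bar J^2$. Let $\tau^2=E(2a_1^2+c_1^2)$ and $A_d=\sum_iA(x_i,x_i')$, and write $\phi$ for the standard normal density.

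By the strong law and Lyapunov's theorem, the conditional characteristic function of $(S-A_d)/(\tau\sqrt d)$ almost surely converges pointwise to $e^{-t^2/2}$. Its modulus is at most
\[
 \prod_{i=1}^d\{1+4a_i^2t^2/(\tau^2d)\}^{-1/4}.
\]
A positive fraction of the $|a_i|$ are bounded away from zero, so for large $d$ this product is at most $(1+ct^2)^{-1}$ for some $c>0$. By Fourier inversion and dominated convergence, the conditional density $f_d(\,\cdot\mid x,x')$ of $S$ satisfies
\begin{equation}\label{eq:cond-llt}
 \sup_{|s|\le L}\bigl|\tau\sqrt d\,f_d(s\mid x,x')-W_d\bigr|\to0\quad\text{in probability},\qquad
 W_d:=\phi\Bigl(\frac{A_d}{\tau\sqrt d}\Bigr),
\end{equation}
for every $L$. Since $\operatorname{Var}S_1=\tau^2+\operatorname{Var}A$, the central limit theorem gives
\[
 EW_d\to c_0:=\tau/\sqrt{2\pi\operatorname{Var}S_1}.
\]

Unconditionally, $|Ee^{itS_1}|=O(|t|^{-1/2})$, because $E|a_1|^{-1/2}<\infty$. Hence $S_1+S_2+S_3$ has a bounded density. Gnedenko's local limit theorem \citep[Chapter~VII]{Petrov1975} then gives uniform convergence of the density of the standardized sum to $\phi$. Consequently, $\tau\sqrt d$ times the density of $S$ is eventually uniformly bounded and converges pointwise to $c_0$. By \eqref{eq:tilted},
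\begin{equation}\label{eq:star-limit}
 \tau\sqrt d\,B^{-d}R_d^\star\to2c_0 .
\end{equation}

\paragraph{The upper bound.}
Lemma~\ref{lem:excess} reads
\[
 R_d(\pi^b)-R_d^\star=B^dE\bigl[2\sinh(S/2)\,1\{0<S\le\Delta\}\bigr].
\]
Let $\beta_d=\int\sqrt{\ell_\eta(x)\ell_\eta(x')}\,w^{\otimes d}(d\eta)$. For the Poisson weight, \eqref{eq:ratio} and the inequality $\max\{a,a'\}\ge a+a'-\sqrt{aa'}$ give
\[
 \mathbb P(\Delta\ge s)\le\min\bigl\{e^{-s},\,(1+e^s-\beta_de^{s/2})^{-1}\bigr\}.
\]
Under $Q$, the variable $\beta_d$ is a product of independent, identically distributed factors in $(0,1)$. For fixed $\epsilon\in(0,1)$, the event $\{\beta_d>\epsilon\}$ therefore has exponentially small probability. It can be ignored, because $2\sinh(s/2)e^{-s}\le1$. Apply the unconditional local limit theorem and \eqref{eq:star-limit}, and then let $\epsilon\to0$. This gives
\[
 \limsup_d\frac{\mathbb ER_d(\pi^b)}{R_d^\star}
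 \le\frac12\int_0^\infty\Bigl\{e^{-s/2}+\frac{2\sinh(s/2)}{1+e^s}\Bigr\}ds
 =\frac12\int_0^\infty\frac{ds}{\cosh(s/2)}=\frac\pi2 .
\]

\paragraph{A differential inequality for envelopes.}
For an arbitrary weight,
\[
 F(\mu,v)=\sup_\theta\Bigl\{\log b(\theta)+\frac{|\theta|^2}2-\sum_i\frac{(\theta_i-\mu_i)^2}{2v_i}\Bigr\}-\frac12\sum_i\log v_i .
\]
The function $F+\frac12\sum_i(\log v_i+\mu_i^2/v_i)$ is a supremum of affine functions of the coordinates $(\mu_i/v_i,1/v_i)$. It is convex in these coordinates and finite almost everywhere, so $F$ is finite and locally Lipschitz on $(\mathbb R\times J)^d$. Define
\[
 \mathcal D=\sum_iv_i\,\partial_{\mu_i}^2,\qquad \mathcal A=\sum_i2v_i\,\partial_{v_i},\qquad
 V=\sum_iv_i(\partial_{\mu_i}F)^2 .
\]
Convexity in $\mu$ gives $\mathcal DF\ge-d$ in the sense of distributions. At almost every point, $F$ is differentiable and the supremum is attained at some $\theta$. At such a point,
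\[
 \partial_{\mu_i}F=\frac{\theta_i-\mu_i}{v_i},\qquad 2v_i\,\partial_{v_i}F=\frac{(\theta_i-\mu_i)^2}{v_i}-1,
\]
so that $\mathcal AF=V-d$.

Let $G$ be smooth and nondecreasing, with $G'$ compactly supported. Fix $x'$, and regard $\Delta$ as a function of $x$. The chain rule gives
\[
 \mathcal D\{G(\Delta)\}\ge G''(\Delta)V-d\,G'(\Delta),\qquad
 \mathcal A\{G'(\Delta)\}=G''(\Delta)(V-d).
\]
Subtraction removes $V$ and leaves the distributional inequality
\begin{equation}\label{eq:diff-ineq}
 \mathcal D\{G(\Delta)\}-\mathcal A\{G'(\Delta)\}\ge d\,(G''-G')(\Delta).
\end{equation}

We test \eqref{eq:diff-ineq} against $\psi=W_d\prod_i\varrho(x_i,x_i')$, with all derivatives placed on $\psi$. This is justified by truncation and mollification, since $G$, $G'$ and $G''$ are bounded, while $\psi$ is smooth and rapidly decreasing in $\mu$, is $C^1$ in $v$, and vanishes on the boundary of $J^d$. Integration over $x'$ gives
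\[
 d\,E\bigl[W_d(G''-G')(\Delta)\bigr]\le\|G\|_\infty\|\mathcal D\psi\|_1+\|G'\|_\infty\Bigl\|\sum_i\partial_{v_i}(2v_i\psi)\Bigr\|_1 .
\]
Both $L^1$ norms are $o(d)$. Indeed, after division by $\prod_i\varrho$, the terms in which $W_d$ is not differentiated are $W_d$ times a sum of $d$ independent copies of $v\,\partial_\mu^2\varrho/\varrho$ or of $\partial_v(2v\varrho)/\varrho$. These variables are integrable with mean zero, so the $L^1$ law of large numbers applies. Each of the $O(d)$ remaining terms contains a derivative of $W_d$, which contributes a factor $O(d^{-1/2})$ times a polynomial in $(\mu_i,\mu_i')$. Their total is $O(\sqrt d)$. Since $\psi$ does not depend on the weight,
\begin{equation}\label{eq:stein}
 E\bigl[W_d(G''-G')(\Delta)\bigr]\le o(1)\qquad\text{uniformly in }b .
\end{equation}

\paragraph{The lower bound.}
Take any sequence of weights $b_d$, and let $\omega_d$ be the law of $\Delta$ under the tilted measure with density $W_d/EW_d$. Exchanging $x$ and $x'$ shows that $\omega_d$ is symmetric. Pass to a subsequence along which the risk ratio tends to its lower limit and $\omega_d$ converges weakly on $[-\infty,\infty]$ to a symmetric law $\omega$.

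The function
\[
 h_L(t)=\frac12\int_{-L}^Le^{-s/2}1\{s\ge t\}\,ds
\]
is bounded and continuous on $[-\infty,\infty]$. Because $\Delta$ depends only on $(x,x')$, equations \eqref{eq:tilted}--\eqref{eq:star-limit} show that the limiting risk ratio is at least $\int h_L\,d\omega$. If $\omega$ has mass at infinity, this bound diverges as $L\to\infty$. Otherwise it increases to
\[
 \int e^{-t/2}\,\omega(dt)=\int\cosh(t/2)\,\omega(dt).
\]

By \eqref{eq:stein}, $\int(\gamma'-\gamma)\,d\omega\le0$ for every smooth, compactly supported $\gamma\ge0$. Equivalently, $(e^t\omega)'\ge0$ in the sense of distributions. Thus $\omega$ has a density, and $e^t\omega(t)$ is nondecreasing. The law of $|t|$ under $\omega$ consequently has a nondecreasing likelihood ratio relative to the standard exponential law, and so is stochastically larger. Therefore
\[
 \int\cosh(t/2)\,\omega(dt)\ge\int_0^\infty\cosh(t/2)\,e^{-t}\,dt=\frac43 ,
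\]
which completes the proof of Theorem~\ref{thm:normal}. \qed

\end{document}
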